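# The Smooth kNN Estimator of the Conditional Distribution Function as a Probability Law: Total Variation and Kullback–Leibler Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Almanjahie, Chikr Elmezouar, Laksaci and Rachdi smooth a conditional distribution function with a nearest neighbor (kNN) bandwidth in the response. We ask whether the result is a distribution function and, if so, of which law. For nonnegative weights and a continuous smoothing law, it is one exactly when that law is carried by $[-1,1]$. It then describes the solution of a random fixed-point equation. This construction extends to vector responses and gives an explicit kNN density that integrates to one. For local constant weights and an even Lipschitz kernel, we bound its mean total variation error for every conditional density. The bound covers algebraically mixing observations without ties, with covariates in a separable metric space. For independent observations and Euclidean covariates, it is minimax on scale-free classes of smoothness at most one. In that setting, take the quadratic kernel, suitable numbers of neighbors and a vanishing uniform component in the weights. The expected Kullback–Leibler loss then tends to zero if two logarithmic moments are finite, and the loss is infinite otherwise.

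**Keywords:** conditional distribution function; $k$ nearest neighbors; functional mixing data; total variation; Kullback–Leibler loss; predictive region

## 1. Introduction

The estimator of the conditional cumulative distribution function (CCDF) proposed by Almanjahie et al. [1] uses nearest neighbors twice. The covariate is localized by its $k$ nearest neighbors. The indicator of $\{Y_i\le y\}$ is smoothed with a bandwidth equal to the distance from $y$ to the $l$-th nearest response. These authors study the estimator at a fixed $y$, and they use its increments as probabilities to build predictive intervals.

This use raises a question. The response bandwidth moves as fast as $y$ itself, so it is not clear that the increments are probabilities. Moreover, the classical density estimator with this bandwidth has infinite mass. We identify the law behind the smooth CCDF estimator and measure its distance from the true conditional law.

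### 1.1. Related Works

The kNN density estimator goes back to Loftsgaarden and Quesenberry [2]; see also Moore and Yackel [3]. Its $L^1$ error on the whole space is infinite. Zhao and Lai [4] obtained the rate $n^{-1/(d+2)}$ on a bounded support, for Lipschitz densities bounded away from zero. They handled unbounded supports by truncation, under tail and derivative conditions. Proper densities can be obtained by attaching the bandwidths to the observations (Breiman et al. [5], Devroye [6]), or by spreading mass over Voronoi cells (Marchetti et al. [7]).

For conditional densities, Györfi and Kohler [8] proved the universal $L^1$ consistency of a partitioning estimator. Li et al. [9] found the minimax rate for responses in the unit cube. For the Kullback–Leibler (KL) loss, Hall [10] showed that kernel estimators depend critically on the tails of the kernel. Barron et al. [11] obtained consistency by mixing a histogram with a reference density chosen in advance.

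We borrow this mixing device. Two other ideas come from analysis. The change of variables in Theorem 1 is of the kind used for mollifiers with variable step [12]. Our modulus adapts the sums of mean oscillations of Bourgain et al. [13], with probability in place of side length.

### 1.2. Contribution

Theorem 1 answers the question for nonnegative weights. In every dimension, one Jacobian factor turns the classical kNN estimator into a probability density, without truncation or renormalization.

Theorem 2 bounds the total variation error of its local constant version under a variance condition implied by algebraic mixing. It needs no smoothness, moment, support or boundedness assumption on the conditional density.

Theorem 3 concerns independent data with Euclidean covariates. For slightly modified weights and a kernel such as the quadratic one, it determines exactly the laws for which the estimator is KL consistent. To our knowledge, these results are new even without covariates.

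### 1.3. Organization

Section 2 defines the estimator and the framework. Section 3 contains the main results and their proofs. Section 4 gives rates and particular cases, Section 5 treats predictive regions, and Section 6 concludes.

## 2. Methodology

### 2.1. The CCDF Model and Its Smooth kNN Estimator

Let $(X_i,Y_i)$ be a stationary sequence of copies of $(X,Y)\in\mathcal F\times\mathbb R^d$, where $(\mathcal F,\delta)$ is a separable metric space. We write $\mu$ for the law of $X$ and $f_x$ for the density of $Y$ given $X=x$. The law of $Y$ is $G$, with density $g=\mathbb Ef_X$. Balls $B(y,r)$ are open, $|E|$ is the volume of $E$, and $\|\sigma\|$ is the total variation norm of a measure.

Fix $2\le l\le n$ and suppose that the responses are distinct. Let $Y_{(l)}(y)$ be the $l$-th nearest response to $y$, and put $R(y)=|y-Y_{(l)}(y)|$. The function $R$ is 1-Lipschitz and bounded away from zero. Outside finitely many hyperplanes, $\nabla R(y)=(y-Y_{(l)}(y))/R(y)$.

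For $d=1$, the estimator of [1] has the form
$$\tilde F(y|x)=\sum_{i=1}^nW_i(x)\,H\Big(\frac{y-Y_i}{R(y)}\Big),\qquad \sum_iW_i(x)=1,$$
where $H$ is a continuous distribution function. Negative weights, which local linear fitting can produce, destroy monotonicity even without smoothing. We therefore assume $W_i\ge0$ throughout.

For any $d$, let $K$ be a probability density vanishing outside the unit ball, and define
$$\kappa(y,z)=\frac{K(u)\,\big(1-\langle u,\nabla R(y)\rangle\big)}{R(y)^d},\quad u=\frac{y-z}{R(y)},\qquad \hat f_x(y)=\sum_iW_i(x)\,\kappa(y,Y_i).\tag{1}$$
When $d=1$ and $K=H'$, this is the derivative of $\tilde F(\cdot|x)$.

Let $I_k(x)$ index the $k$ covariates nearest to $x$. The local constant weights are
$$W_i(x)=k^{-1}\mathbf 1\{i\in I_k(x)\}.\tag{2}$$

For $\varphi\in L^1$, put $\operatorname{osc}(\varphi,B)=\min_{c\in\mathbb R}\int_B|\varphi-c|$. We measure roughness in the response by
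$$\omega(t)=\sup\Big\{\sum_j\mathbb E\operatorname{osc}(f_X,B_j):\ B_j\text{ finitely many disjoint balls with }G(B_j)\le t\Big\}.$$
This modulus is at most one and is invariant under translations and dilations of $Y$. Since $\operatorname{osc}(\cdot,B)$ is a seminorm,
$$\operatorname{osc}(g,B)\le\mathbb E\operatorname{osc}(f_X,B).\tag{3}$$
Taking one large ball shows that $\omega(t)=1$ for $t\ge1$.

### 2.2. Functional Time Series Framework

We use the following conditions.

**(H1)** The $Y_i$ are almost surely distinct, and $\delta(x,X)$ has no atom, for every $x$.

**(H2)** There are $\Gamma\ge1$ and $0\le\gamma<1$ such that, for all measurable $\varphi$ with $|\varphi|\le1$,
$$\operatorname{Var}\sum_{i=1}^n\varphi(X_i,Y_i)\le\Gamma n\,\mathbb P(\varphi(X,Y)\ne0)^{1-\gamma}.$$

**(H3)** The kernel $K$ is even and Lipschitz on $\mathbb R^d$.

**Remark 1.** Independent data satisfy (H2) with $\Gamma=1$ and $\gamma=0$. An $\alpha$-mixing sequence with $\alpha(i)=O(i^{-a})$, $a>1$, satisfies it with $\gamma=1/a$. Indeed, the covariance at lag $i$ is at most $\min\{4\alpha(i),\mathbb P(\varphi\neq0)\}$ in absolute value. This covers the mixing condition of [1].

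For $0<p<1$, let $U_x(p)$ be the smallest ball centered at $x$ with $\mu$-mass $p$, and let $U_x(1)=\mathcal F$. The covariate bias is
$$\beta(p)=\int\|\bar f_x-f_x\|_1\,\mu(dx),\qquad\bar f_x=\frac1p\int_{U_x(p)}f_{x'}\,\mu(dx').$$

We need two classical facts, together with the area formula for Lipschitz maps.

**Lemma 1** (see Evans and Gariepy [14]).

1. *(Besicovitch.) There is a constant $N_m$ with the following property. If each point of $E\subset\mathbb R^m$ is the center of a closed ball, and the radii are positive and bounded, then $E$ is covered by $N_m$ countable families of disjoint such balls.*
2. *(Sobolev–Poincaré.) Let $d\ge2$ and $d'=d/(d-1)$. If $w$ has bounded variation on a ball $B$ and has mean $w_B$ there, then $\|w-w_B\|_{L^{d'}(B)}\le C_d|Dw|(B)$.*

Our probability laws give no mass to spheres, so the first part applies to open balls up to null sets. When the radii are only locally bounded, we apply it to bounded subsets and pass to the limit.

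## 3. Results: The Law of the Smooth kNN Estimator and Its Convergence

**Theorem 1.** *For $z\in\mathbb R^d$ and $|u|<1$, the equation*
$$y=z+R(y)\,u$$
*has a unique solution $T_u(z)$. Let the random index $I$ have law $(W_i(x))_i$, and let $U$ be independent of $I$.*

1. *Let $d=1$. Then $\tilde F(\cdot|x)$ is a distribution function if and only if $H(-1)=0$ and $H(1)=1$. In that case, it is the distribution function of $T_U(Y_I)$ with $U\sim H$.*
2. *For every $d$, if $U$ has density $K$, then $T_U(z)$ has density $\kappa(\cdot,z)$. Hence $\hat f_x$ is the probability density of $T_U(Y_I)$.*
3. *If $K$ is even, then also $\int\kappa(y,z)\,dz=1$ for almost every $y$.*

**Proof of Theorem 1.** The map $y\mapsto z+R(y)u$ is a contraction, which gives existence and uniqueness.

For $d=1$, we have $(y-Y_i)/R(y)\to\pm1$ as $y\to\pm\infty$. The limits of $\tilde F$ are thus $H(\pm1)$, so the condition is necessary. If it holds, then $|U|<1$ almost surely. The map $y\mapsto y-R(y)u$ is strictly increasing for $|u|<1$, so
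$$T_u(z)\le y\iff z\le y-R(y)u\iff u\le (y-z)/R(y).$$
This proves the first part.

For any $d$, the map $\Psi(y)=(y-z)/R(y)$ is a locally Lipschitz bijection from $\{y:|y-z|<R(y)\}$ onto the unit ball. Its inverse is $u\mapsto T_u(z)$. Its derivative is $R^{-1}(\mathrm{Id}-\Psi\,\nabla R^\top)$, with determinant $R^{-d}(1-\langle\Psi,\nabla R\rangle)>0$. The area formula gives the second part. The third follows from $\int uK(u)\,du=0$. □

Now put
$$\mathcal R_n=\mathbb E\int\|\hat f_x-f_x\|_1\,\mu(dx),\qquad v_n^2=\frac\Gamma n\Big(\frac{n^2}{kl}\Big)^{1+\gamma}.$$
For independent data, $v_n^2=n/(kl)$.

**Theorem 2.** *Assume (H1)–(H3) and use the weights (2). For all $1\le k\le n$ and $2\le l\le n$,*
$$\mathcal R_n\le C\,\omega\Big(\frac{4\cdot8^d\,l}{n}\Big)+Cv_n+2\beta\Big(\frac kn\Big),\tag{4}$$
*where $C$ depends only on $d$ and $K$.*

*Suppose in addition that $\mathcal F$ is Euclidean, or that $x\mapsto f_x$ is continuous in $L^1$. Then $\mathcal R_n\to0$ whenever $k/n$, $l/n$ and $v_n$ tend to zero.*

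The proof rests on the following three lemmas.

**Lemma 2.** *For every conditional density, $\omega(t)\to0$ as $t\to0$.*

**Lemma 3.** *For $0<t<1$, there are $J\le C/t$ balls $B(y_j,\rho_j)$ of $G$-mass $t$ with the following properties.*

1. *For every Borel $E\subset B(y_j,\rho_j)$, we have $\big|G(E)-t|E|/|B(y_j,\rho_j)|\big|\le20^{-d}t/16$.*
2. *The balls $D_j=B(y_j,\rho_j/8)$ cover $\mathbb R^d$ up to $G$-mass $C\omega(t)$.*
3. *The balls $B_j=B(y_j,\rho_j/2)$ split into at most $180^d$ families of disjoint balls.*

For the next lemma, let $p=k/n$ and $\tau=l/n$, and assume $t=4\cdot8^d\tau<1$. Define the random sets
$$A_j=\{y\in D_j:\rho_j/128\le R(y)\le\rho_j/4\},\qquad A=\bigcup_jA_j.$$
For a finite signed measure $\sigma$, let $S\sigma(y)=\int\kappa(y,z)\,\sigma(dz)$. We identify densities with measures. Theorem 1 gives
$$\|S\sigma\|_1\le\|\sigma\|.\tag{5}$$
Finally, let $m_x=k^{-1}\sum_i\mathbf 1\{X_i\in U_x(p)\}\,\delta_{Y_i}$, whose expectation is $\bar f_x$.

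**Lemma 4.** *Under (H1)–(H3):*

1. $\mathbb E\,G(A^c)\le C\omega(t)+Cv_n$;
2. $\int_{A_j}|\varphi-S\varphi|\le C\operatorname{osc}(\varphi,B_j)$ *for every* $\varphi\in L^1$;
3. $\mathbb E\int_A|S(m_x-\bar f_x)|\le Cv_n$ *for every* $x$.

**Proof of Theorem 2.** If $t\ge1$, then $\omega(t)=1$ and (4) is trivial. Let $t<1$. Both functions are probability densities, so $\|\hat f_x-f_x\|_1=2\int(f_x-\hat f_x)_+$. By (5),
$$\tfrac12\|\hat f_x-f_x\|_1\le\int_{A^c}f_x+\int_A|f_x-Sf_x|+\|f_x-\bar f_x\|_1+\int_A|S(\bar f_x-m_x)|+\|Sm_x-\hat f_x\|_1 .$$
Integrate with respect to $\mu(dx)$ and take expectations. The first term becomes $\mathbb E\,G(A^c)$. The second is at most $C\omega(t)$, by Lemma 4(2) and Lemma 3(3). The third gives $\beta(p)$, and the fourth is bounded by Lemma 4(3).

For the last term, one of the sets $I_k(x)$ and $\{i:X_i\in U_x(p)\}$ contains the other. Let $n_x$ be the size of the latter, so that $\mathbb En_x=k$. By (5) and (H2),
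$$\mathbb E\|Sm_x-\hat f_x\|_1\le k^{-1}\mathbb E|n_x-k|\le k^{-1}(\Gamma np^{1-\gamma})^{1/2}\le v_n.$$
This proves (4).

By Lemma 2, it remains to show that $\beta(p)\to0$. The radius of $U_x(p)$ tends to zero on the support of $\mu$. Hence $\|\bar f_x-f_x\|_1\to0$ almost everywhere in the continuous case. In the Euclidean case, the same conclusion follows from the Lebesgue–Besicovitch differentiation theorem [14], applied to $x\mapsto\|f_x-\varphi\|_1$ for $\varphi$ in a countable dense subset of $L^1$. Dominated convergence finishes the proof. □

**Proof of Lemma 2.** Let $\eta_x(r)\le1$ be the supremum of $\sum_j\operatorname{osc}(f_x,B_j)$ over disjoint balls of radii at most $r$. Approximating $f_x$ in $L^1$ by a continuous compactly supported function shows that $\eta_x(r)\to0$ as $r\to0$.

At most $C(1+a/r)^d$ disjoint balls of radius larger than $r$ can meet $B(0,a)$, since each contains a ball of radius $r$ inside $B(0,a+2r)$. Therefore
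$$\omega(t)\le\mathbb E\eta_X(r)+\mathbb P(|Y|\ge a)+C(1+a/r)^dt.$$
Let $t\to0$, then $r\to0$ and $a\to\infty$. □

**Proof of Lemma 3.** Let $\rho(y)=\sup\{r:G(B(y,r))\le t\}$. This function is positive, finite and 1-Lipschitz, and $G(B(y,\rho(y)))=t$. Put $\epsilon_0=20^{-d}/32$. Call $y$ *regular* if $\operatorname{osc}(g,B(y,\rho(y)))\le\epsilon_0t$.

On the ball $B$ of a regular point, there is a constant $c$ with $|G(E)-c|E||\le\epsilon_0t$ for all Borel $E\subset B$. Using this for both $E$ and $B$ gives property 1.

By (3), a disjoint family of balls $B(y,\rho(y))$ with irregular centers has at most $\omega(t)/(\epsilon_0t)$ members. By Lemma 1, the irregular points have mass at most $N_d\,\omega(t)/\epsilon_0$.

Choose a maximal family of regular points $y_j$ such that the balls $B(y_j,\rho_j/20)$ are disjoint, where $\rho_j=\rho(y_j)$. By property 1, each of these balls has mass at least $20^{-d}t/2$, so $J\le C/t$. For every regular $y$, maximality gives an index $j$ with
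$$|y-y_j|<\frac{\rho(y)+\rho_j}{20}\le\frac{2\rho_j+|y-y_j|}{20}.$$
Thus $|y-y_j|<2\rho_j/19<\rho_j/8$, which proves property 2.

If $B_i$ meets $B_j$, then $|\rho_i-\rho_j|\le|y_i-y_j|<(\rho_i+\rho_j)/2$. Hence $\rho_j/3<\rho_i<3\rho_j$. The corresponding balls $B(y_i,\rho_j/60)$ are disjoint and lie in $B(y_j,3\rho_j)$. So there are at most $180^d$ such indices $i$, including $j$. Greedy coloring gives property 3. □

**Proof of Lemma 4.** For the first part, fix $y\in D_j$. Lemma 3(1) gives $G(D_j)\ge2\tau$ and $G(B(y,\rho_j/128))\le\tau/2$. We have $y\in A_j$ whenever the first ball contains at least $l$ responses and the second contains fewer than $l$. Both counts have variance at most $\Gamma nt^{1-\gamma}$. Chebyshev's inequality yields
$$\mathbb P(y\notin A_j)\le\min\{1,Cv_n^2\}\le Cv_n.$$
Integrate in $y$ and use Lemma 3(2).

For the second part, let $y\in A_j$. By Theorem 1, $\kappa(y,\cdot)$ is a probability density. It is supported in $B_j$ and bounded by $C\rho_j^{-d}$. For every constant $c$,
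$$|\varphi(y)-S\varphi(y)|\le|\varphi(y)-c|+C\rho_j^{-d}\int_{B_j}|\varphi-c|.$$
Integrate over $A_j$ and minimize in $c$.

For the third part, put $\sigma=m_x-\bar f_x$ and $w_j=\int_{B_j}\bar f_x$. If $\psi$ is deterministic and $|\psi|\le\mathbf 1_{B_j}$, then (H2) gives
$$\mathbb E\Big|\int\psi\,d\sigma\Big|\le\Delta_j:=k^{-1}\big(\Gamma n(pw_j)^{1-\gamma}\big)^{1/2}.\tag{6}$$
Let $K_0=K$ and $K_i(u)=u_iK(u)$ for $1\le i\le d$, and set $Z_i(y,r)=\int K_i((y-z)/r)\,\sigma(dz)$. By (1), for almost every $y\in A_j$,
$$|S\sigma(y)|\le C\rho_j^{-d}\sum_{i=0}^d\Big(|Z_i(y,\rho_j/4)|+\int_{\rho_j/128}^{\rho_j/4}|\partial_rZ_i(y,r)|\,dr\Big).$$
The right side no longer involves $R$. For $y\in D_j$ and $r$ in this range, the function $K_i((y-z)/r)$ is bounded by $C\mathbf 1_{B_j}(z)$. It is Lipschitz in $r$, with derivative bounded by $C\rho_j^{-1}\mathbf 1_{B_j}(z)$. By Fubini's theorem and (6), the right side has expectation at most $C\rho_j^{-d}\Delta_j$.

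Integrate over $D_j$ and sum over $j$. Since $\sum_jw_j\le180^d$, Hölder's inequality gives
$$\sum_j\Delta_j\le Ck^{-1}(\Gamma np^{1-\gamma})^{1/2}J^{(1+\gamma)/2}\le Cv_n.\qquad\square$$

We turn to the KL loss
$$\mathcal K_n=\iint f_x(y)\log\frac{f_x(y)}{\hat f_x(y)}\,dy\,\mu(dx).$$
With the weights (2), $\hat f_x$ may vanish on an open set. We therefore give every observation a small weight:
$$W_i(x)=\frac{1-\varepsilon}{k}\,\mathbf 1\{i\in I_k(x)\}+\frac\varepsilon n,\qquad\varepsilon=\frac n{kl}\le 1.\tag{7}$$

**Theorem 3.** *Let the observations be independent and $\mathcal F=\mathbb R^q$. Assume (H1), (H3), and $K(u)\ge c(1-|u|)$ on the unit ball for some $c>0$. Use the weights (7), with $k/n\to0$, $l/n\to0$ and $kl/n\to\infty$. If*
$$\mathbb E\log(1+|Y|)<\infty\quad\text{and}\quad\mathbb E\log^+f_X(Y)<\infty,\tag{8}$$
*then $\mathbb E\mathcal K_n\to0$. If (8) fails, then $\mathcal K_n=\infty$ almost surely for every $n$.*

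The quadratic kernel $K\propto(1-|u|^2)_+$ satisfies these conditions. The proof uses one more lemma.

**Lemma 5.** *Let $\nu$ be a probability on $\mathbb R^m$ giving no mass to spheres, and let $0<s<1$. Let $B_z$ be the smallest ball centered at $z$ with mass $s$. For every finite measure $\sigma$, Borel set $E$ and $\eta>0$,*
$$\nu\{z:\sigma(B_z)>\eta\}\le N_m\,s\,\|\sigma\|/\eta,\qquad\nu\{z\in E:\nu(E\cap B_z)<\eta s\}\le N_m\eta.$$

**Proof of Lemma 5.** Apply Lemma 1(1) to each set. In the first case, a disjoint family has at most $\|\sigma\|/\eta$ balls, each of mass $s$. In the second, it has at most $1/s$ balls, each meeting $E$ in mass less than $\eta s$. □

**Proof of Theorem 3.** Let $(X,Y)$ be independent of the sample, and put $\Lambda_n=\log(f_X(Y)/\hat f_X(Y))$. Let $h$ be the probability density proportional to $(1+|y|)^{-d-1/2}$.

*Necessity.* Fix the sample, and let $D$ be the diameter of the set of responses. For $u=(y-Y_i)/R(y)$, we have $1-|u|\le D/R(y)$. Also $K(u)\le C(1-|u|)_+$ by (H3). Thus $\hat f_x(y)\le C'(1+|y|)^{-d-1}$, where $C'$ depends on the sample but not on $x$. Consequently,
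$$\Lambda_n\ge\log\frac{f_X(Y)}{h(Y)}+\frac12\log(1+|Y|)-C''.$$
The negative part of the first term has expectation at most one. So $\mathcal K_n<\infty$ forces both terms to be integrable. Since $h$ is bounded, this implies (8).

*Sufficiency.* The estimators with weights (2) and (7) differ by at most $2\varepsilon$ in $L^1$. By Theorem 2, $\mathbb E|e^{-\Lambda_n}-1|\to0$, so $\Lambda_n\to0$ in probability. As $0\le\mathbb E\mathcal K_n\le\mathbb E\Lambda_n^+$, it suffices to prove that $\Lambda_n^+$ is uniformly integrable. We may assume $4\le l\le n/2$ and $\varepsilon\le1/2$.

Let $L(x,y)=f_x(y)/g(y)$ be the density of $(X,Y)$ with respect to $\mu\otimes G$. Condition (8) implies
$$\mathbb E\log^+g(Y)<\infty,\qquad\mathbb E\log^+L(X,Y)<\infty.\tag{9}$$
The first bound follows from the convexity of $a\mapsto a\log^+a$. For the second, write $L=f_x\cdot(h/g)\cdot(1/h)$ and use $\mathbb E(h/g)(Y)\le1$.

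Put $l'=\lfloor l/2\rfloor\ge l/3$. Let $r'$ and $r$ be the distances from $Y$ to its $l'$-th and $l$-th nearest responses. Write $B=B(Y,r)$ and $\Sigma=B\setminus B(Y,r')$. Let $N$ count the indices $i\in I_k(X)$ with $|Y_i-Y|\le r'$.

The $l'$ nearest responses have total weight at least $(N+1)/(3k)=\tau\varepsilon(N+1)/3$. Each of them satisfies
$$\kappa(Y,Y_i)\ge cr^{-d}(1-r'/r)^2\ge c'|\Sigma|^2/|B|^3,$$
because $|\Sigma|/|B|\le d(1-r'/r)$. Therefore
$$\Lambda_n^+\le C+\log^+f_X(Y)+3\log^+\frac{|B|}\tau+2\log^+\frac\tau{|\Sigma|}+\log^+\frac1{\varepsilon(N+1)}.\tag{10}$$
We bound the tails of the last three terms uniformly in $n$. Fix $\lambda\ge1$.

Let $s=G(B)$ and $s'=G(B(Y,r'))$. These are the uniform order statistics of ranks $l$ and $l'$, and they are independent of $Y$. Almost surely, $B$ is the smallest ball centered at $Y$ with mass $s$. Lemma 5 thus applies conditionally on $(s',s)$. The beta distribution gives
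$$\mathbb Es\le\tau,\qquad\mathbb E\frac1{s-s'}=\frac n{l-l'-1}\le\frac C\tau,\qquad\mathbb E\frac s{s-s'}=\frac{l-1}{l-l'-1}\le C.\tag{11}$$

*The ball.* If $|Y|\le\lambda$ and $r>2\lambda$, more than half of the responses have norm above $\lambda$. By Markov's inequality, this has probability at most $2\mathbb P(|Y|>\lambda)$. If $|Y|\le\lambda$ and $r\le2\lambda$, then $B\subset B(0,3\lambda)$. Apply Lemma 5 to the Lebesgue measure on $B(0,3\lambda)$, and use (11):
$$\mathbb P(|B|/\tau>\lambda^{d+1})\le C/\lambda+3\,\mathbb P(|Y|>\lambda).\tag{12}$$

*The shell.* By (11), $\mathbb P(s-s'<2\tau/\lambda)\le C/\lambda$. Outside this event, $|\Sigma|<\tau/\lambda^2$ implies
$$G(B\cap\{g>\lambda\})\ge s-s'-\lambda|\Sigma|>(s-s')/2.$$
Apply Lemma 5 to the restriction of $G$ to $\{g>\lambda\}$, and use (11) again:
$$\mathbb P(\tau/|\Sigma|>\lambda^2)\le C/\lambda+C\,\mathbb P(g(Y)>\lambda).\tag{13}$$

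*The common neighbors.* Write $U_x=U_x(p/2)$, and let $V_y$ be the smallest ball centered at $y$ with $G$-mass $\tau/6$. With $\eta=\lambda^{-2}$, define
$$\begin{aligned}E_0&=\{L>\eta\},\\ E_1&=\{(x,y)\in E_0:\ \mu\{x'\in U_x:(x',y)\in E_0\}\ge\eta\,\mu(U_x)\},\\ E_2&=\{(x,y)\in E_1:\ G\{y'\in V_y:(x,y')\in E_1\}\ge\eta\,G(V_y)\}.\end{aligned}$$
The second inequality of Lemma 5, applied to sections, gives $(\mu\otimes G)(E_0\setminus E_2)\le(N_q+N_d)\eta$. Separating the cases $L\le\eta$, $\eta<L\le\lambda$ and $L>\lambda$, we obtain
$$\mathbb P((X,Y)\notin E_2)\le\eta+C\lambda\eta+\mathbb P(L(X,Y)>\lambda).$$

Condition on $(X,Y)=(x,y)\in E_2$. By Fubini's theorem, $\theta:=\mathbb P((X_1,Y_1)\in U_x\times V_y)\ge\eta^3p\tau/12$. Chebyshev's inequality shows that, outside an event of probability $2/k+6/l\le8\varepsilon$, the ball $U_x$ contains at most $k$ covariates and $V_y$ contains at most $l'$ responses. In that case, $N$ is at least the number $N'$ of observations in $U_x\times V_y$.

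The variable $N'$ is binomial, so $\mathbb E(N'+1)^{-1}\le1/(n\theta)$. Since $\varepsilon np\tau=1$, the conditional mean of $1/(\varepsilon(N+1))$ is at most $8+12\lambda^6$. Markov's inequality yields
$$\mathbb P\Big(\frac1{\varepsilon(N+1)}>\lambda^7\Big)\le C/\lambda+\mathbb P(L(X,Y)>\lambda).\tag{14}$$

The right sides of (12)–(14) do not depend on $n$. By (8) and (9), they are integrable against $d\lambda/\lambda$ on $[1,\infty)$. Hence every term in (10) is uniformly integrable. □

## 4. Discussions and Comments

### 4.1. The Size of the Modulus

**Proposition 1.**

1. *Let $d\ge2$, and suppose that $w_x=f_x^{1-1/d}$ has locally bounded variation. If a finite measure $\sigma$ satisfies $\big(\mathbb E\,[|Dw_X|(B)]^{d'}\big)^{1/d'}\le\sigma(B)$ for all balls $B$, then $\omega(t)\le C_d\|\sigma\|t^{1/d}$.*
2. *Let $d=1$. Suppose that, on an interval $I$, every $\log f_x$ is absolutely continuous with $|\partial_y\log f_x|\le\psi$. Then $\omega(t)\le G(I^c)+2t+t\int_I\psi$.*

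**Proof.** For the first part, let $c$ be the mean of $w_x$ on $B$. We have $|w_x^{d'}-c^{d'}|\le d'|w_x-c|(w_x^{d'-1}+c^{d'-1})$ and $\|c\|_{L^{d'}(B)}\le\|w_x\|_{L^{d'}(B)}$. Hölder's inequality and Lemma 1(2) give
$$\operatorname{osc}(f_x,B)\le C_d\,|Dw_x|(B)\Big(\int_Bf_x\Big)^{1/d}.$$
A second use of Hölder's inequality, in $x$, gives $\mathbb E\operatorname{osc}(f_X,B)\le C_d\,\sigma(B)G(B)^{1/d}$. Sum over the disjoint balls.

For the second part, let $B\subset I$. Comparing $f_x$ with its infimum on $B$ gives $\operatorname{osc}(f_x,B)\le\int_B\psi\cdot\int_Bf_x$. The balls outside $I$ contribute at most $G(I^c)$, and at most two balls cross its endpoints. □

For example, let $Y=m(X)+\varsigma(X)\xi$, where $m$, $\varsigma$ and $1/\varsigma$ are bounded. Let $\xi$ be independent of $X$ and spherical Student with any number $\nu>0$ of degrees of freedom. For $d\ge2$, we have $|\nabla w_x|\le C(1+|y|)^{-d-\nu(1-1/d)}$, so $\omega(t)=O(t^{1/d})$. For $d=1$, take $\psi=C/(1+|y|)$ and $I=[-t^{-1/\nu},t^{-1/\nu}]$ to obtain $\omega(t)=O(t\log(1/t))$.

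### 4.2. Some Particular Cases

- **The independent case.** Here the conditions of Theorem 2 on $l$ cannot be weakened.

**Corollary 1.** *Let the data be independent, $\mathcal F=\mathbb R^q$ and $k/n\to0$. Assume (H3) and use the weights (2). Then $\mathcal R_n\to0$ for every law satisfying (H1) if and only if $l/n\to0$ and $kl/n\to\infty$.*

**Proof.** Sufficiency is Theorem 2. For necessity, take $X$ independent of $Y$.

Suppose that $l/n\ge\tau_0>0$ along a subsequence. Let $Y$ be uniform on $m>1/\tau_0$ balls of radius $r<1/2$, with centers at least $2$ apart. With probability tending to one, each ball holds fewer than $l$ responses. Then $R\ge1$ and $\hat f_x\le2\|K\|_\infty$ on these balls. For small $r$, the estimator gives their union mass below $1/2$, so it is inconsistent.

Suppose instead that $l/n\to0$ and $kl/n\le a$ along a subsequence. We have $\hat f_x(y)=0$ when none of the $l-1$ responses nearest to $y$ is indexed by $I_k(x)$. This has probability at least $(1-k/(n-l))^l\ge e^{-a}-o(1)$. Hence $\mathcal R_n\ge2e^{-a}-o(1)$. □

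The bound (4) is also optimal in order. For $b_1,b_2\in(0,1]$, let $\mathcal P(M)$ be the class of laws such that $X$ is uniform on $[0,1]^q$ and
$$\|f_x-f_{x'}\|_1\le|x-x'|^{b_1},\qquad\omega(t)\le Mt^{b_2/d}\quad\text{for all }x,x',t.$$

**Corollary 2.** *Let the data be independent, $M\ge M_0(d,q)$ and $n\ge M^{d/b_2}$. Up to constants free of $M$ and $n$, the minimax value of $\mathcal R_n$ over $\mathcal P(M)$ is*
$$e_n=\big(M^{d/b_2}/n\big)^{1/(2+q/b_1+d/b_2)}.$$
*Under (H3), it is attained by the estimator (1)–(2).*

**Proof.** Here $\beta(p)\le Cp^{b_1/q}$. Take $k=\lceil ne_n^{q/b_1}\rceil$ and $l=\max\{2,\lceil n(e_n/M)^{d/b_2}\rceil\}$. Each term of (4) is then $O(e_n)$.

For the lower bound, let $Q=[0,1]^d$. Fix nonzero Lipschitz functions $\chi$ and $\psi$, bounded by one and supported in the open unit cubes of $\mathbb R^q$ and $\mathbb R^d$, with $\int\psi=0$. Put $m_1=\lceil e_n^{-1/b_1}\rceil$, $m_2=\lceil(M/e_n)^{1/b_2}\rceil$ and $\epsilon=ce_n$, with $c\le1/2$ small. Consider
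$$f_x(y)=\mathbf 1_Q(y)+\epsilon\sum_{i,j}\theta_{ij}\,\chi(m_1x-i)\,\psi(m_2y-j),\qquad\theta_{ij}=\pm1,$$
where $i\in\{0,\dots,m_1-1\}^q$ and $j\in\{0,\dots,m_2-1\}^d$. Then $\|f_x-f_{x'}\|_1\le C\epsilon m_1^{b_1}|x-x'|^{b_1}\le|x-x'|^{b_1}$.

Let $t\le1$. A ball $B$ of mass at most $t$ satisfies $|B\cap Q|\le2t$. The balls inside $Q$ therefore contribute at most $C\epsilon\min\{1,m_2t^{1/d}\}$ to $\omega(t)$. If $B\not\subset Q$ and $y\in B\cap Q$ is at distance $r$ from $\partial Q$, shrinking $B$ about $y$ produces a ball of radius $r/2$ inside $B\cap Q$. Thus $r\le Ct^{1/d}$, and these balls contribute at most $Ct^{1/d}$. Altogether, $\omega(t)\le(C+CcM)t^{b_2/d}$, so these laws belong to $\mathcal P(M)$.

Changing one sign gives KL divergence at most $Cn\epsilon^2/(m_1^qm_2^d)\le Cc^2$ between the laws of the samples. On the corresponding cell, it changes the joint density by order $\epsilon/(m_1^qm_2^d)$ in $L^1$. Assouad's lemma [15] gives a risk of order at least $\epsilon$. □

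- **The case without covariate.** Take independent data, $k=n$, and an auxiliary $X$ independent of $Y$. Then $\hat f_x$ is a density estimator $\hat g$. For $d\ge2$, Theorem 2 and Proposition 1 give
$$\mathbb E\|\hat g-g\|_1\le C\big\{V(g)\,(l/n)^{1/d}+l^{-1/2}\big\},\qquad V(g)=|D(g^{1-1/d})|(\mathbb R^d).\tag{15}$$

- **The case $l=2$.** The density $\kappa(\cdot,Y_i)$ is supported on the Voronoi cell of $Y_i$. With equal weights, (1) is a Voronoi density estimator in the sense of [7]. It needs neither cell volumes nor the solution of an integral equation.

### 4.3. On the Impact of This Contribution

For $d\ge2$, inequality (15) extends the bounded support rate of [4] to the whole space, under the single scale-free condition $V(g)<\infty$. The density may be unbounded, discontinuous or heavy-tailed. For Student densities, the exponent proved in [4] tends to zero with the degrees of freedom, whereas (15) keeps the exponent $1/(d+2)$. For twice differentiable densities with light tails, the rates of [4] are faster than ours.

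Corollary 2 gives the exponent of [9] without restricting the response to a cube. The classes are not nested, since [9] allows higher smoothness and treats regions of low density differently.

Without a covariate, (8) says that $g$ has finite KL divergence from a Cauchy density. This is the condition under which the estimator of [11] is consistent with a Cauchy reference. Theorem 3 treats conditional laws and needs no reference density. Although $K$ has compact support, the moving bandwidth produces polynomial tails.

## 5. Application to Predictive Regions

We give two theoretical consequences; no data analysis is undertaken.

First, the choice of $H$ matters. With the standard normal $H$, the function $\tilde F(\cdot|x)$ has limits of about $0.159$ and $0.841$ at every sample size. With $H$ carried by $[-1,1]$, it is a continuous distribution function, and the shortest conditional modal interval used in [1] exists at every level in $(0,1)$. To simulate from the estimated law, draw $I$ and $U$ and iterate $y\leftarrow Y_I+R(y)U$. The iteration converges geometrically, with ratio $|U|$.

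Second, total variation controls all regions at once. Let $\mathcal C(x)\subset\mathbb R^d$ be any measurable region built from the sample with $\int_{\mathcal C(x)}\hat f_x=1-\zeta$. Then
$$\mathbb E\int\Big|\int_{\mathcal C(x)}f_x-(1-\zeta)\Big|\,\mu(dx)\le\tfrac12\mathcal R_n.$$
For $k=l=\lceil n^{3/4}\rceil$, we have $v_n^2\le\Gamma n^{-(1-\gamma)/2}$. Under the consistency conditions of Theorem 2, this one choice gives asymptotically correct conditional coverage, in the mean, for every algebraic mixing exponent $a>1$.

## 6. Conclusions and Perspectives

With nonnegative weights and a kernel supported in the unit ball, kNN smoothing of the response defines an exact probability law. When the kernel is even, the smoothing operator also preserves constants. These two properties lead to a total variation bound free of tail conditions and, for independent data with Euclidean covariates, to an exact criterion for KL consistency.

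Our convergence results hold in the mean and concern the weights (2) and (7). Almost complete convergence and signed local linear weights remain to be studied. Theorem 3 uses Besicovitch's theorem in the covariate space, so its extension to functional covariates is also open.
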